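# KERNEL SPATIAL DENSITY ESTIMATION IN INFINITE DIMENSION SPACE, WITHOUT BLOCKS OR COUPLING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the uniform convergence theorems of Dabo-Niang and Yao for the kernel density estimator of a functional mixing random field. It yields their weak and strong rates under their polynomial and exponential mixing conditions. The spatial block decomposition, the coupling lemma, Bernstein's inequality and Davydov's inequality are all removed. In their place we use one Taylor expansion of the logistic function and the elementary covariance bound for bounded variables. Only the mixing between two sites and the distant part of the sample is needed.

**Key Words:** Density estimation; Random fields; Functional variables; Mixing conditions; Stein's method.

## 1. Introduction

Curves recorded at the sites of a region, such as spectra or grain size profiles, form a random field with values in a function space. Dabo-Niang & Yao (2011), hereafter DY, estimate the marginal density $f$ of such a field by a kernel estimator $f_{\mathbf n}$. Their main result is the uniform rate

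$$\sup_{x\in\mathcal G}|f_{\mathbf n}(x)-f(x)|=O\Big(D_{\mathbf n}+\sqrt{S_{\mathbf n}\log\widehat{\mathbf n}/\widehat{\mathbf n}}\Big),$$

in probability or almost surely, according to the mixing assumptions. Here $\widehat{\mathbf n}$ is the sample size, while $D_{\mathbf n}$ and $S_{\mathbf n}$ are the width and the height of the normalized kernel.

Their proof follows the finite dimensional theory of Tran (1990) and Carbon et al. (1997). The sample is cut into $2^N$ families of blocks, a coupling lemma replaces the block sums by independent copies, and Bernstein's inequality is applied to the copies. Blocks also underlie the later inequalities for random fields of Valenzuela-Domínguez et al. (2017) and Krebs (2018), which are suited to exponential rather than polynomial mixing. Other approaches give control terms made of conditional moments (Delyon (2009)), or polynomial terms in the tail bound (Liu & Austern (2022) and, for sequences, Dedecker et al. (2023)).

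In this paper we work with the dependent sum $W$ itself. For a logistic function $\Lambda$, we show that $\mathbf E[W\Lambda(W)]$ is at most a multiple of $\mathbf E\Lambda(W)$ plus a mixing error. The tail bound follows at once. Since $\Lambda$ is bounded, the mixing error is merely additive. Since $\Lambda$ is exponentially small on the left, the main term is exponentially small too.

Expanding $\mathbf E[W\Lambda(W)]$ site by site is the method of Stein (1972). Bolthausen (1982) applied it to mixing fields, and Raič (2007) and Chatterjee (2007) to tail bounds. Nested neighborhoods are used as in Barbour et al. (1989) and Chen & Shao (2004). The closest argument we know is Lemma 5.3 of Liu & Zhang (2021), who insert a bounded truncation of the exponential in a Stein identity and solve a differential inequality, with applications to locally dependent sums. Our contribution is Lemma 5.1, which handles strong mixing with one fixed test function, and the resulting proof of the theorems of DY.

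Section 2 sets out the assumptions and Section 3 states the theorems. Section 4 compares the two proofs. The Appendix contains the whole proof, which relies on none of the works just cited.

## 2. Theoretical framework

Let $(X_{\mathbf i},\ \mathbf i\in(\mathbb N^*)^N)$ be a stationary random field with values in a separable normed space $(\mathcal E,\|\cdot\|)$. Each $X_{\mathbf i}$ has density $f$ with respect to a $\sigma$-finite measure $\mu$. We write $B(x,\delta)$ for an open ball of $\mathcal E$ and $|\mathbf i-\mathbf j|$ for the Euclidean distance between sites.

### 2.1. The spatial kernel estimator

The field is observed on $\mathcal I_{\mathbf n}=\prod_{k=1}^N\{1,\dots,n_k\}$, which has $\widehat{\mathbf n}=n_1\cdots n_N$ sites. Limits and the words "for large $\mathbf n$" refer to $\min_k n_k\to\infty$, with no restriction on the ratios $n_j/n_k$. Given a measurable kernel $K_{\mathbf n}:\mathbb R^+\to\mathbb R$ and numbers $a^x_{\mathbf n}>0$, put

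$$k^x_{\mathbf n}(y)=\frac{K_{\mathbf n}(\|y-x\|)}{a^x_{\mathbf n}},\qquad f_{\mathbf n}(x)=\frac1{\widehat{\mathbf n}}\sum_{\mathbf i\in\mathcal I_{\mathbf n}}k^x_{\mathbf n}(X_{\mathbf i}).$$

The estimator is studied on a set $\mathcal G\subset\mathcal E$. Constants $C$ may change from line to line, but never depend on $\mathbf n$, on the sites or on $x\in\mathcal G$.

**H$_f$** - $f$ is bounded on $\mathcal G$, and $\sup_{x\in\mathcal G,\ y\in B(x,\delta)}|f(y)-f(x)|\to0$ as $\delta\to0$.

### 2.2. Assumptions on the kernel

The labels are those of DY.

**H1** - For $0<\delta\le\infty$, $\ \sup_{x\in\mathcal G}\big|\int_{B(x,\delta)}k^x_{\mathbf n}\,d\mu-1\big|\to0$.

**H2** - $|k^x_{\mathbf n}(y)|\le C_0S_{\mathbf n}$ for $x\in\mathcal G$ and $y\in\mathcal E$, where $S_{\mathbf n}\to\infty$ and

$$\varepsilon_{\mathbf n}:=\sqrt{S_{\mathbf n}\log\widehat{\mathbf n}/\widehat{\mathbf n}}\to0.$$

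**H3** - For some $\beta_1,\beta_2>0$, $\ |k^x_{\mathbf n}(y)-k^{x'}_{\mathbf n}(y)|\le CS_{\mathbf n}^{\beta_2}\|x-x'\|^{\beta_1}$ for $x,x'\in\mathcal G$ and $y\in\mathcal E$.

**H4** - For $\delta>0$, $\ \sup_{x\in\mathcal G,\ \|y-x\|>\delta}\|y-x\|\,|k^x_{\mathbf n}(y)|\to0$.

**H5** - $\mathcal G$ is covered by $\widehat{\mathbf n}^\beta$ balls of radius $r_{\mathbf n}\le(S_{\mathbf n}^\kappa\log\widehat{\mathbf n}/\widehat{\mathbf n})^{1/(2\beta_1)}$, where $\beta\ge0$ is an integer and $\kappa\le1-2\beta_2$.

For a nonnegative kernel, H1 gives $\int|k^x_{\mathbf n}|\,d\mu\le C$ for large $\mathbf n$. Kernels that change sign are allowed provided they satisfy this bound.

### 2.3. Assumptions to get rates of convergence

Let $D_{\mathbf n}>0$ be the diameter of the support of $u\mapsto K_{\mathbf n}(\|u\|)$, and suppose that $D_{\mathbf n}\to0$. This support is symmetric, so $k^x_{\mathbf n}(y)=0$ when $\|y-x\|>D_{\mathbf n}$.

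**H$'_f$** - For some $\delta_0>0$, $\ |f(y)-f(x)|\le\|y-x\|$ for $x\in\mathcal G$ and $y\in B(x,\delta_0)$.

**H6** - The supremum in H1 is $o(D_{\mathbf n})$.

We call **(C)** the consistency assumptions H$_f$, H1–H5, and **(R)** the rate assumptions H$'_f$, H2–H6.

*Remark 2.1.* We have made explicit three conventions on which the proof of DY also depends.

1. The regularity of $f$ compares a point of $\mathcal G$ with all nearby points, and not only with those of $\mathcal G$. Otherwise the theorems fail: for the uniform density on $\mathcal G=[0,1]\subset\mathbb R$ and a usual symmetric kernel, $\mathbf Ef_{\mathbf n}(0)\to1/2$.
2. DY print H3 for the interior of $\mathcal G$ but apply it on all of $\mathcal G$. By H5 this set is totally bounded, so its interior is empty in infinite dimension.
3. Size conditions on a signed kernel bear on its absolute value, as in inequality (7.6) of DY. The bound on $\int|k^x_{\mathbf n}|\,d\mu$ cannot be dropped. On $\mathbb R$, take $\mathcal G=\{0\}$, $f(y)=(1-|y|)_+$, $a^0_{\mathbf n}=1$ and $K_{\mathbf n}=(2h)^{-1}\mathbf 1_{[0,h)}+h^{-2}(\mathbf 1_{[0,h/2)}-\mathbf 1_{[h/2,h)})$ with $h\to0$. Then $\mathbf Ef_{\mathbf n}(0)\to3/2$.

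### 2.4. Dependency conditions

The conditions of this subsection are assumed throughout.

*2.4.1. Local dependence condition.* For $\mathbf i\ne\mathbf j$, the pair $(X_{\mathbf i},X_{\mathbf j})$ has a density $f_{\mathbf i,\mathbf j}$ with respect to $\mu\times\mu$, and

$$|f_{\mathbf i,\mathbf j}(y,z)-f(y)f(z)|\le C,\qquad y,z\in\mathcal E.\tag{2.1}$$

*2.4.2. Mixing conditions.* Let $\mathcal B(E)=\sigma(X_{\mathbf i},\ \mathbf i\in E)$. For finite sets of sites $E,E'$ and events $A\in\mathcal B(E)$, $A'\in\mathcal B(E')$,

$$|\mathbf P(A\cap A')-\mathbf P(A)\mathbf P(A')|\le\chi(\mathrm{Card}\,E,\mathrm{Card}\,E')\,\varphi(\mathrm{dist}(E,E')).\tag{2.2}$$

Here $\varphi$ decreases to $0$. The function $\chi$ is symmetric, nondecreasing in each variable, and satisfies one of

$$\chi(u,u')\le C\min(u,u'),\tag{2.3}$$

$$\chi(u,u')\le C(u+u'+1)^{\widetilde\beta}\quad\text{for some }\widetilde\beta\ge1.\tag{2.4}$$

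## 3. Asymptotic results

### 3.1. Convergence under polynomial mixing condition

Suppose that $\varphi(t)\le Ct^{-\theta}$ for $t\ge1$. To treat both forms of $\chi$ together, set

$$\begin{aligned}
\gamma&=2N(\beta+1),& L_{\mathbf n}&=S_{\mathbf n}^{\theta}(\log\widehat{\mathbf n})^{\theta-2N}&&\text{under (2.3)},\\
\gamma&=N(1+2\beta+2\widetilde\beta),& L_{\mathbf n}&=S_{\mathbf n}^{\theta+N}(\log\widehat{\mathbf n})^{\theta-N}&&\text{under (2.4)}.
\end{aligned}$$

Expanding the powers of $L_{\mathbf n}$ below gives exactly the exponents $\theta_1,\dots,\theta_4$ and $\theta_1^*,\dots,\theta_4^*$ of DY.

*3.1.1. Weak consistency.* The first statement gathers Theorems 4.1–4.4 of DY.

**Theorem 3.1.** *Let $\theta>\gamma$ and $\widehat{\mathbf n}\,L_{\mathbf n}^{1/(\gamma-\theta)}\to\infty$. Under (C), $\sup_{\mathcal G}|f_{\mathbf n}-f|\to0$ in probability. Under (R),*

$$\sup_{x\in\mathcal G}|f_{\mathbf n}(x)-f(x)|=O_p\Big(D_{\mathbf n}+\sqrt{S_{\mathbf n}\log\widehat{\mathbf n}/\widehat{\mathbf n}}\Big).$$

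*3.1.2. Strong consistency.* Fix $\tau>0$ and let $g(\mathbf n)=\prod_k(\log n_k)(\log\log n_k)^{1+\tau}$, so that $1/(\widehat{\mathbf n}g(\mathbf n))$ is summable over large $\mathbf n$. The next statement gathers Theorems 4.5–4.8 of DY.

**Theorem 3.2.** *Let $\theta>\gamma+2N$ and $\widehat{\mathbf n}\,\big(L_{\mathbf n}g(\mathbf n)^{2N}\big)^{1/(\gamma+2N-\theta)}\to\infty$. Under (C), $\sup_{\mathcal G}|f_{\mathbf n}-f|\to0$ almost surely. Under (R),*

$$\sup_{x\in\mathcal G}|f_{\mathbf n}(x)-f(x)|=O\Big(D_{\mathbf n}+\sqrt{S_{\mathbf n}\log\widehat{\mathbf n}/\widehat{\mathbf n}}\Big)\quad a.s.$$

Under (2.3) the threshold is $\theta>2N(\beta+2)$, as in Theorem 4.7 of DY. The text before their Theorem 4.5 prints $2N(\beta+1)$, but their proof of that theorem needs $2N(\beta+2)$. We regard this as a misprint and make no almost sure claim between the two values.

### 3.2. Convergence under exponential mixing condition

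The following contains Theorem 4.9 of DY.

**Theorem 3.3.** *If $\varphi(t)\le Ce^{-\rho t}$ for some $\rho>0$ and $\widehat{\mathbf n}S_{\mathbf n}^{-1}(\log\widehat{\mathbf n})^{-2N-1}\to\infty$, then the conclusions of Theorem 3.2 hold.*

### 3.3. The small balls probabilities effects

DY obtain their Theorems 4.10–4.12 by specializing to $K_{\mathbf n}(u)=K(u/h_{\mathbf n})$, with $D_{\mathbf n}$ of order $h_{\mathbf n}$ and $S_{\mathbf n}=1/\psi(h_{\mathbf n})$ for a concentration function $\psi$. Whenever (R) holds with these choices, the rate above reads $h_{\mathbf n}+\sqrt{\log\widehat{\mathbf n}/(\widehat{\mathbf n}\psi(h_{\mathbf n}))}$. We do not revisit their verification of (R) in this special case.

## 4. Conclusion and discussions

The treatment of the bias, the covering of $\mathcal G$ and the splitting of covariances into near and far pairs are standard, and we keep them. The difficulty of the theorem lies in the deviation bound at a fixed point. In DY it takes the block decomposition with its boundary remainder, the quoted coupling lemma (their Lemma 7.1), Bernstein's inequality, and a quoted variance estimate resting on their Lemmas 7.2 and 7.3. Here it takes Lemma 5.1 and the sum (5.5), both proved in full. No auxiliary independent variables are constructed, and there is no induction or Laplace transform.

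The argument also proves more. Condition (2.2) is used only when $\mathrm{Card}\,E\le2$, whereas coupling needs it for whole blocks. Under (2.3) this makes the mixing remainder smaller than that of DY by a factor of order $\varepsilon_{\mathbf n}$. Moreover, Lemmas 5.1–5.3 never use the rectangular shape of $\mathcal I_{\mathbf n}$.

## 5. Appendix

Mixing enters only through the following classical bound (Ibragimov (1962)). If $\xi$ is $\mathcal B(E)$-measurable with $|\xi|\le a$, and $\xi'$ is $\mathcal B(E')$-measurable with $|\xi'|\le a'$, then

$$|\mathrm{Cov}(\xi,\xi')|\le4aa'\,\chi(\mathrm{Card}\,E,\mathrm{Card}\,E')\,\varphi(\mathrm{dist}(E,E')).\tag{5.1}$$

Indeed, $\mathrm{Cov}(\xi,\xi')=\int_{-a}^a\int_{-a'}^{a'}\mathrm{Cov}(\mathbf 1_{\xi>t},\mathbf 1_{\xi'>t'})\,dt'\,dt$ by Fubini's theorem, and (2.2) bounds the integrand. If $E'$ is empty, the covariance is zero.

**Lemma 5.1.** *Let $p\ge1$ be real and $m=(7p)^N$. For $\mathbf i\in\mathcal I_{\mathbf n}$, let $Z_{\mathbf i}$ be a measurable function of $X_{\mathbf i}$ with*

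$$\mathbf EZ_{\mathbf i}=0,\qquad|Z_{\mathbf i}|\le1/m,\qquad\sum_{\mathbf j\in\mathcal I_{\mathbf n}}|\mathbf EZ_{\mathbf i}Z_{\mathbf j}|\le v.$$

*Then $W=\sum_{\mathbf i\in\mathcal I_{\mathbf n}}Z_{\mathbf i}$ satisfies, for every $s>0$,*

$$\mathbf P(W\ge11\widehat{\mathbf n}v+s)\le\frac1s\Big(e^{-s}+\frac{40\,\widehat{\mathbf n}}m\,\chi(2,\widehat{\mathbf n})\varphi(p)\Big).$$

*Proof.* Put $\alpha=\chi(2,\widehat{\mathbf n})\varphi(p)$, $b=11\widehat{\mathbf n}v$ and $\Lambda(w)=1/(1+e^{b+s-w})$. From $\Lambda'=\Lambda(1-\Lambda)$ we get

$$0<\Lambda'\le\Lambda\le1,\qquad|\Lambda''|\le\Lambda,\qquad\Lambda(w)\le e\,\Lambda(w')\ \text{ if }|w-w'|\le1.\tag{5.2}$$

Fix $\mathbf i\in\mathcal I_{\mathbf n}$. For $q=1,2,3$, let

$$V_q=\{\mathbf j\in\mathcal I_{\mathbf n}:|\mathbf j-\mathbf i|\le qp\},\qquad U_q=\sum_{\mathbf j\in V_q}Z_{\mathbf j},\qquad W_q=W-U_q.$$

The set $V_3$ has at most $(6p+1)^N\le m$ sites, so $W,W_1,W_2,W_3$ lie in an interval of length one. On this interval $|\Lambda''|\le e\Lambda(W_3)$. Expand $\Lambda(W)$ and $\Lambda(W_1)$ about $W_2$ by Taylor's formula, subtract, and multiply by $Z_{\mathbf i}$:

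$$Z_{\mathbf i}\Lambda(W)\le Z_{\mathbf i}\Lambda(W_1)+Z_{\mathbf i}U_1\,\Lambda'(W_2)+\frac e{2m}\big[U_2^2+(U_2-U_1)^2\big]\Lambda(W_3).\tag{5.3}$$

In each term on the right, the last factor depends only on sites at distance at least $p$ from those of the other factors.

By (5.1), the first term has expectation at most $4\alpha/m$. For the other two, write $T_2=\Lambda'(W_2)$ and $T_3=\Lambda(W_3)$. By (5.2), $0\le T_q\le\min(1,e\Lambda(W))$. So for $q=2,3$ and $\mathbf j,\mathbf l\in V_{q-1}$, (5.1) gives

$$\mathbf E[Z_{\mathbf j}Z_{\mathbf l}T_q]\le e\,|\mathbf EZ_{\mathbf j}Z_{\mathbf l}|\,\mathbf E\Lambda(W)+4\alpha/m^2.$$

For fixed $\mathbf j$, the sum of these bounds over $\mathbf l$ in any subset of $V_{q-1}$ is at most

$$M:=e\,v\,\mathbf E\Lambda(W)+4\alpha/m.$$

Hence $\mathbf E[Z_{\mathbf i}U_1T_2]\le M$, while $\mathbf E[U_2^2T_3]$ and $\mathbf E[(U_2-U_1)^2T_3]$ are each at most $mM$. Thus (5.3) yields

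$$\mathbf E[Z_{\mathbf i}\Lambda(W)]\le4\alpha/m+(1+e)M\le11v\,\mathbf E\Lambda(W)+20\alpha/m.$$

Summing over $\mathbf i$, we obtain

$$\mathbf E[(W-b)\Lambda(W)]\le20\,\widehat{\mathbf n}\alpha/m.\tag{5.4}$$

The function $(w-b)\Lambda(w)$ is nonnegative for $w\ge b$ and at least $s/2$ for $w\ge b+s$. For $w<b$ it is at least $-(b-w)e^{-(b-w)}e^{-s}\ge-e^{-s}/2$. The left side of (5.4) is therefore at least $\frac s2\mathbf P(W\ge b+s)-\frac12e^{-s}$, which proves the lemma. □

**Lemma 5.2.** *The bias $\sup_{\mathcal G}|\mathbf Ef_{\mathbf n}-f|$ tends to $0$ under (C) and is $O(D_{\mathbf n})$ under (R). In both cases $\mathbf E|k^x_{\mathbf n}(X_{\mathbf i})|\le C$ for $x\in\mathcal G$ and large $\mathbf n$.*

*Proof.* Let $B=B(x,\delta)$. Since $\int|k^x_{\mathbf n}|\,d\mu\le C$ and $\int f\,d\mu=1$,

$$|\mathbf Ef_{\mathbf n}(x)-f(x)|\le C\sup_B|f-f(x)|+f(x)\Big|\int_Bk^x_{\mathbf n}\,d\mu-1\Big|+\sup_{\mathcal E\setminus B}|k^x_{\mathbf n}|.$$

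Under (C), let $\mathbf n\to\infty$ using H1 and H4, and then let $\delta\to0$ using H$_f$.

Under (R), $f$ is bounded on $\mathcal G$, by H$'_f$ and because $\mathcal G$ is totally bounded. Take $\delta=2D_{\mathbf n}$, so that $k^x_{\mathbf n}$ vanishes outside $B$. The first term is $O(D_{\mathbf n})$, the second is $o(D_{\mathbf n})$ by H6 on the whole space, and the third is zero.

Finally, $\mathbf E|k^x_{\mathbf n}(X_{\mathbf i})|\le C\sup_Bf+\sup_{\mathcal E\setminus B}|k^x_{\mathbf n}|$. For a small fixed $\delta$ this is bounded in both cases. □

**Lemma 5.3.** *Assume (C) or (R), and $\varphi(t)\le Ct^{-2N}$ for $t\ge1$. There are constants $c,\eta>0$ such that, for large $\mathbf n$,*

$$\mathbf P\Big(\sup_{\mathcal G}|f_{\mathbf n}-\mathbf Ef_{\mathbf n}|>\eta\varepsilon_{\mathbf n}\Big)\le C(\widehat{\mathbf n}^{-2}+\Delta_{\mathbf n}),\qquad\Delta_{\mathbf n}:=\widehat{\mathbf n}^\beta\,\frac{S_{\mathbf n}}{\varepsilon_{\mathbf n}}\,\chi(2,\widehat{\mathbf n})\,\varphi\big(c\,\varepsilon_{\mathbf n}^{-1/N}\big).$$

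*Proof.* Write $S=S_{\mathbf n}$ and $\varepsilon=\varepsilon_{\mathbf n}$. Fix $x\in\mathcal G$ and let $Y_{\mathbf i}=k^x_{\mathbf n}(X_{\mathbf i})$. By H2 and Lemma 5.2, $\mathrm{Var}\,Y_{\mathbf i}\le CS$. For $\mathbf i\ne\mathbf j$, $|\mathrm{Cov}(Y_{\mathbf i},Y_{\mathbf j})|$ is at most $C(\int|k^x_{\mathbf n}|\,d\mu)^2\le C$ by (2.1), and at most $CS^2|\mathbf i-\mathbf j|^{-2N}$ by (5.1). Use the first bound up to distance $S^{1/N}$ and the second beyond it:

$$\sum_{\mathbf j}|\mathrm{Cov}(Y_{\mathbf i},Y_{\mathbf j})|\le CS+CS^2\sum_{\mathbf u\in\mathbb Z^N,\ |\mathbf u|>S^{1/N}}|\mathbf u|^{-2N}\le C_1S.\tag{5.5}$$

Apply Lemma 5.1 to $Z_{\mathbf i}=\pm(\varepsilon/S)(Y_{\mathbf i}-\mathbf EY_{\mathbf i})$, once for each sign, with

$$m=\frac1{2C_0\varepsilon},\qquad v=\frac{C_1\varepsilon^2}S=\frac{C_1\log\widehat{\mathbf n}}{\widehat{\mathbf n}},\qquad s=(\beta+2)\log\widehat{\mathbf n}.$$

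Then $p=m^{1/N}/7$ has the form $c\,\varepsilon^{-1/N}$ and exceeds $1$ for large $\mathbf n$. Also $W=\pm\varepsilon^{-1}(\log\widehat{\mathbf n})(f_{\mathbf n}(x)-\mathbf Ef_{\mathbf n}(x))$ and $\widehat{\mathbf n}/(ms)\le CS/\varepsilon$. Therefore

$$\mathbf P\big(|f_{\mathbf n}(x)-\mathbf Ef_{\mathbf n}(x)|\ge(11C_1+\beta+2)\varepsilon\big)\le C\,\widehat{\mathbf n}^{-\beta}(\widehat{\mathbf n}^{-2}+\Delta_{\mathbf n}).\tag{5.6}$$

Choose a point of $\mathcal G$ in each ball of H5 that meets $\mathcal G$. Every $x\in\mathcal G$ is within $2r_{\mathbf n}$ of a chosen point. By H3 and H5, the values of $f_{\mathbf n}-\mathbf Ef_{\mathbf n}$ at these two points differ by at most $CS^{\beta_2}r_{\mathbf n}^{\beta_1}\le C\varepsilon$. Summing (5.6) over the at most $\widehat{\mathbf n}^\beta$ chosen points completes the proof. □

**Proof of Theorems 3.1 and 3.2.** Since $\theta>\gamma\ge2N$, Lemma 5.3 applies. Note that $\sum_{\mathbf n}\widehat{\mathbf n}^{-2}<\infty$. By Lemma 5.2 and the Borel–Cantelli lemma, it suffices to show that $\Delta_{\mathbf n}\to0$ for Theorem 3.1, and that $\Delta_{\mathbf n}$ is summable over large $\mathbf n$ for Theorem 3.2.

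Inserting $\varphi(t)\le Ct^{-\theta}$ and the value of $\varepsilon_{\mathbf n}$ gives

$$\Delta_{\mathbf n}^{2N}\le C\chi(2,\widehat{\mathbf n})^{2N}\,\widehat{\mathbf n}^{2N\beta+N-\theta}S_{\mathbf n}^{\theta+N}(\log\widehat{\mathbf n})^{\theta-N}\le C\,\widehat{\mathbf n}^{\gamma-\theta}L_{\mathbf n}.$$

Under (2.4), the last step uses $\chi(2,\widehat{\mathbf n})\le C\widehat{\mathbf n}^{\widetilde\beta}$. Under (2.3), $\chi(2,\widehat{\mathbf n})$ is bounded, and the middle expression is even at most $C\varepsilon_{\mathbf n}^{2N}\widehat{\mathbf n}^{\gamma-\theta}L_{\mathbf n}$.

The growth condition of Theorem 3.1 says that $\widehat{\mathbf n}^{\gamma-\theta}L_{\mathbf n}\to0$, so $\Delta_{\mathbf n}\to0$. That of Theorem 3.2 says that $(\widehat{\mathbf n}g(\mathbf n))^{2N}\widehat{\mathbf n}^{\gamma-\theta}L_{\mathbf n}\to0$. Hence $\Delta_{\mathbf n}\le1/(\widehat{\mathbf n}g(\mathbf n))$ for large $\mathbf n$, and this is summable. □

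**Proof of Theorem 3.3.** Lemma 5.3 applies again. The growth condition says that $\varepsilon_{\mathbf n}^{-1/N}/\log\widehat{\mathbf n}\to\infty$, so $\varphi(c\,\varepsilon_{\mathbf n}^{-1/N})$ decreases faster than every power of $\widehat{\mathbf n}$. The other factors of $\Delta_{\mathbf n}$ grow at most polynomially, because $S_{\mathbf n}/\varepsilon_{\mathbf n}=\widehat{\mathbf n}\varepsilon_{\mathbf n}/\log\widehat{\mathbf n}$. Thus $\Delta_{\mathbf n}\le\widehat{\mathbf n}^{-2}$ for large $\mathbf n$, and we conclude by Lemma 5.2 and the Borel–Cantelli lemma. □
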